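# On the Maximal Depth of Neural Networks with Quantized Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep random network whose activation function takes only $N$ values forgets the angles between its inputs exponentially fast, however it is initialized. Blumenfeld, Gilboa and Soudry (2019) optimized the corresponding depth scale numerically for evenly spaced levels and reported the asymptotic law $N^{1.82}$. We determine this trade-off exactly. For evenly spaced levels the optimal depth scale is asymptotic to $3N^2/(4\log N)$, so the reported law does not hold. Over all $N$-valued activations and all initializations, the optimum equals $-1/\log(1-D_N)$ for every $N$, where $D_N$ is the error of the best $N$-point quantizer of a standard Gaussian. The bound follows from a sharp contraction inequality, and it still holds when every layer is designed separately. Rounded ReLU and Tanh reach only the orders $N^{2/3}$ and $N^{4/3}$, with constants that we compute. Finally, we show that a normalized network of width $n$ and depth scale $\xi$ loses the geometry of its inputs abruptly, at depth $\frac{\xi}{2}\log n+O(1)$.

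## 1 Introduction

Neural networks are often run with a few bits per activation to save memory and energy; see, e.g., Hubara et al. (2018). This raises the question of how much depth a given precision can support. Recent work addresses versions of it for trained networks (Tarawneh, 2026) and from the viewpoint of approximation (Soltanalian, 2026). For networks at initialization, the standard tool is the infinite-width recursion of Poole et al. (2016) and Schoenholz et al. (2017). The correlation between two inputs approaches a fixed point like $e^{-l/\xi}$, and the largest trainable depth is found empirically to be a multiple of the *depth scale* $\xi$. For ReLU or Tanh, a suitable initialization makes $\xi$ infinite.

Blumenfeld et al. (2019) observed that quantization rules this out. They treated the sign activation exactly, derived an implicit equation for the best depth scale of the evenly spaced $N$-level staircase, and solved it numerically to obtain $N^{1.82}$. To our knowledge, the true growth rate has remained unknown, as has the best activation with $N$ levels.

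We make three contributions. First, we prove that every quantized layer is a strict contraction for one fixed metric on correlations (Proposition 1). This yields our main result (Proposition 3): the optimal depth scale for every $N$, its unique optimizer, and matching bounds for networks of mixed precision. Second, we find the optimal depth scales of the rounded ReLU, Tanh and Hard-Tanh activations to leading order (Proposition 2). The last of these is the staircase of Blumenfeld et al. Third, we show that at finite width the depth scale locates a sharp transition in total variation (Proposition 4).

Several ingredients are classical. The link between a quantizer's error and its effect on *weakly* correlated Gaussians goes back to Bussgang (1952), and Li and Li (2019) show that Lloyd–Max quantization is optimal for estimating inner products near zero. The error of optimal evenly spaced quantizers was found asymptotically by Hui and Neuhoff (2001). These facts concern zero correlation, whereas biases and asymmetric activations can put the fixed point anywhere in $[0,1)$. Our inequality holds at every correlation. The proofs are collected in the Appendix.

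## 2 On the propagation of correlations in quantized networks

### 2.1 Setup and notations

An *$N$-level activation*, $N\ge2$, is a measurable function $\phi:\mathbb R\to\mathbb R$ that takes at most $N$ values and is not almost everywhere constant. It need not be monotone. A network of width $n$ maps $a\in\mathbb R^d$ to

$$y^1(a)=W^1a+B^1,\qquad y^{l+1}(a)=W^{l+1}\phi(y^l(a))+B^{l+1}.$$

All parameters are independent centred Gaussians. Biases have variance $\sigma_b^2\ge0$, and weights have variance $\sigma_w^2>0$ divided by the fan-in. We write $U,Z,Z_1,Z_2$ for independent standard Gaussians and $p$ for their density.

In the infinite-width model, the variance $q_a^l$ of a pre-activation satisfies $q_a^{l+1}=F(q_a^l)$, where

$$F(q)=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\sqrt q Z)^2].\tag{1}$$

If two inputs have variances $q_a,q_b$ and correlation $x$ in one layer, their correlation in the next is

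$$f(x)=\frac{\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\sqrt{q_a}X)\,\phi(\sqrt{q_b}X')]}{\sqrt{F(q_a)F(q_b)}},\tag{2}$$

where $X,X'$ are standard and jointly Gaussian with correlation $x$. Sections 2 and 3 concern the recursion (1)–(2). Section 4 concerns finite networks.

### 2.2 Limiting behaviour of the correlations

The loss in one layer is governed by how well a Gaussian variable can be recovered linearly from its quantized value.

**Definition 1.** For $m\in\mathbb R$ and $s>0$, let

$$D_\phi(m,s)=\min_{\alpha,\beta}\mathbb E\big[(Z-\alpha-\beta\phi(m+sZ))^2\big]=1-\operatorname{Corr}\big(Z,\phi(m+sZ)\big)^2.$$

Set $D_\phi=\inf_{m,s}D_\phi(m,s)$ and $D_N=\min_{|A|\le N}\mathbb E\big[\min_{y\in A}(Z-y)^2\big]$.

Since $\alpha+\beta\phi$ takes at most $N$ values, we have $D_\phi\ge D_N>0$. We use the following standard facts (Panter and Dite, 1951; Max, 1960; Lloyd, 1982; for proofs see Graf and Luschgy, 2000, Sections 4–6). The set $A$ attaining $D_N$ exists, has $N$ points and is unique. Its nearest-point map $Q_N$, the *Lloyd–Max quantizer*, satisfies $\mathbb E[Z\mid Q_N(Z)]=Q_N(Z)$. Finally, $D_N\sim\sqrt3\pi/(2N^2)$.

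Let $\lambda(x)=\operatorname{sign}(x)\log\frac1{1-|x|}$, an increasing bijection from $(-1,1)$ to $\mathbb R$.

**Proposition 1.** *Let $\phi$ be an $N$-level activation. For all $\sigma_b\ge0$ and $\sigma_w,q_a,q_b>0$, the function $f$ maps $(-1,1)$ into itself and*

$$\frac{|f'(x)|}{1-|f(x)|}\le\frac{1-D_\phi}{1-|x|}.\tag{3}$$

*Consequently $|\lambda(f(x))-\lambda(f(x'))|\le(1-D_N)\,|\lambda(x)-\lambda(x')|$ for all $x,x'\in(-1,1)$.*

The proof conditions on the Gaussian component shared by the two inputs. What remains is a pair of independent variables, each still quantized to $N$ levels.

For equal variances and nonnegative correlations, $|\lambda(x)-\lambda(x')|$ is the absolute logarithm of a ratio of squared distances. Proposition 1 thus says that all such ratios are driven to one, a loss that rescaling cannot repair.

*Remark.* Inequality (3), with $D_N$ in place of $D_\phi$, also covers stochastic rounding and dithering. These are bounded activations $\phi(x,\omega)$ that are $N$-level for each $\omega$, where $\omega$ is independent of the pre-activations and may or may not be shared by the two inputs. In the proof, one conditions on this randomness as well.

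An *initialization* is a triple $(\sigma_b,\sigma_w,q)$ with $F(q)=q>0$, the inputs being scaled so that $q^1_a=q$. It is *stable* if $|F'(q)|<1$. All layers then share the same $f$. By Mehler's formula, $f$ is a nonconstant power series with nonnegative coefficients, so it is nonnegative, strictly increasing and convex on $[0,1)$. By Proposition 1 it has a unique fixed point $c^*$ in $(-1,1)$. This point attracts the whole interval, and $c^*\ge0$.

**Definition 2.** The depth scale of an initialization is $\xi=-1/\log\chi$, where $\chi=f'(c^*)$, with $\xi=0$ if $\chi=0$. We write $\xi(\phi)$ for its supremum over all initializations of $\phi$.

To compute it, we introduce the local variance of $\phi$ and the part of it that no affine function explains:

$$V(m,s)=\operatorname{Var}\phi(m+sZ),\qquad R(m,s)=\min_{\alpha,\beta}\mathbb E\big[(\phi(m+sZ)-\alpha-\beta Z)^2\big]=V(m,s)D_\phi(m,s).$$

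**Lemma 1.** *(i) For any initialization, let $\tau^2=qc^*$, $s^2=q(1-c^*)$ and $M=\tau U$. Then*

$$1-\chi=\frac{\mathbb E\,R(M,s)}{\mathbb E\,V(M,s)}.\tag{4}$$

*(ii) Conversely, given $\tau\ge0$ and $s>0$, set $M=\tau U$ and*

$$q=\tau^2+s^2,\qquad\sigma_w^2=\frac{s^2}{\mathbb E\,V(M,s)},\qquad\sigma_b^2=q-\sigma_w^2\,\mathbb E[\phi(\sqrt qZ)^2].$$

*If the last expression is nonnegative, this is an initialization with $c^*=\tau^2/q$. In particular, if $\mathbb E\,\phi(sZ)=0$, then $\tau=0$ gives $\sigma_b=0$ and $1-\chi=D_\phi(0,s)$.*

## 3 The quantization–depth trade-off

By (4), a large depth scale requires $\phi$ to look affine at the scale $s$. If $s$ is too small, the individual steps are visible. If it is too large, the kinks, curvature or saturation of $\phi$ are visible. The balance between these effects depends on the activation.

### 3.1 Rounded activation functions

Let $[x]_A$ be the point of $A$ nearest to $x$, and let $G_N$ consist of $N$ evenly spaced points from $-1$ to $1$. Define

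$$\phi_N^{\rm ReLU}(x)=[x]_{\{0,1,\dots,N-1\}},\qquad\phi_N^{\rm Tanh}(x)=[\tanh x]_{G_N},\qquad\phi_N^{\rm HT}(x)=[x]_{G_N}.$$

Rescaling the argument or the value of $\phi$ can be absorbed in $(\sigma_b,\sigma_w,q)$. For ReLU and Hard-Tanh, $\xi(\phi)$ therefore already includes the optimization of the step size.

**Proposition 2.** *As $N\to\infty$:*

*(i) $\displaystyle\xi(\phi_N^{\rm HT})\sim\frac{3N^2}{4\log N}$.*

*(ii) $\displaystyle\xi(\phi_N^{\rm Tanh})\sim2^{1/3}N^{4/3}$.*

*(iii) $\displaystyle\xi(\phi_N^{\rm ReLU})\sim4\Big(\frac{\sqrt\pi\,N}{2J_*}\Big)^{2/3}$, where $J_*=\min_{T>0}J(T)$ and $\displaystyle J(T)=\frac{T\,(p(0)+p(T))}{\mathbb P(0<Z<T)}$.*

*In each case the rate is attained by stable initializations.*

Part (i) disproves the asymptotic law $N^{1.82}$ and suggests where it came from. The local exponent of $N^2/\log N$ is $2-1/\log N$, which is about $1.82$ at $N=256$.

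In part (iii), the minimum is $J_*\approx1.83$, at $T\approx1.5$, so $\xi\approx2.47\,N^{2/3}$. A depth scale $L$ thus costs about $\frac32\log_2L$ bits per activation with ReLU, $\frac34\log_2L$ with Tanh, and $\frac12\log_2L$ with Hard-Tanh. Up to scaling, the ReLU and Hard-Tanh staircases differ only by a translation of their graph, so centring the staircase divides the number of bits by three.

### 3.2 The best activation function

We now optimize over the activation too, and then let it change from layer to layer.

**Proposition 3 (Main Result).** *(i) For every $N\ge2$, every $N$-level activation and every initialization,*

$$\xi\le\xi_N:=-\frac1{\log(1-D_N)},\qquad\text{where}\quad\xi_N\sim\frac{2N^2}{\sqrt3\,\pi}.$$

*Equality holds if and only if $\sigma_b=0$ and $\phi(\sqrt q\,\cdot)$ is almost everywhere a multiple of $Q_N$. The optimal initialization $\sigma_b=0$, $\sigma_w^2=1/(1-D_N)$, $q=1$ of $Q_N$ is stable.*

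*(ii) Fix $N_1,\dots,N_L\ge2$. Consider all networks whose $l$-th activation is $N_l$-level, with arbitrary positive input variances and arbitrary $\sigma_b,\sigma_w$ in each layer. Let $\Psi$ map the correlation in layer $1$ to the correlation in layer $L+1$. For every $c\in(0,1)$, the supremum over these networks satisfies*

$$c\prod_{l=1}^L(1-D_{N_l})\;\le\;\sup|\Psi(c)-\Psi(0)|\;\le\;\log\frac1{1-c}\,\prod_{l=1}^L(1-D_{N_l}).$$

The two sides of (ii) differ by a factor that does not depend on the depth or the precisions, and this factor tends to one as $c\to0$. In particular, networks with $b_l$ bits in layer $l$ can keep the correlations $c$ and $0$ uniformly apart at all depths if and only if $\sum_l4^{-b_l}<\infty$.

*Table 1: Optimal depth scales, computed from the values of $D_N$ in Max (1960).*

| $N$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $D_N$ | 0.3634 | 0.1902 | 0.1175 | 0.0345 | 0.0095 |
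| $\xi_N$ | 2.2 | 4.7 | 8.0 | 28 | 105 |

## 4 Finite-width results

The depth scale describes a single statistic of an infinitely wide layer. We now show that it controls every statistic of a finite layer.

Fix an activation and an initialization, and let $v=\mathbb E[\phi(\sqrt qZ)^2]$. In the *normalized network* of width $n$, each vector $\phi(y^l(a))$ is rescaled to have mean square $v$ before it is passed on. A zero vector is replaced by a fixed vector of mean square $v$. This leaves the recursion (1)–(2) unchanged.

For $k\ge2$ inputs, layer $l$ is an $n\times k$ matrix. Given the previous layers, its rows are independent $\mathcal N(0,qC^l)$ for a correlation matrix $C^l$, and $C^1$ is determined by the inputs. Let $\mathbb P_C^L$ be the law of layer $L$, over the random parameters, when $C^1=C$.

**Proposition 4.** *Fix an $N$-level activation, an initialization with $\chi>0$, and two distinct positive definite $k\times k$ correlation matrices $C,\tilde C$ with nonnegative entries. There is a constant $K$ such that, for all $n,L\ge1$,*

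$$1-\frac K{\sqrt n\,\chi^L}\;\le\;\big\|\mathbb P_C^L-\mathbb P_{\tilde C}^L\big\|_{\rm TV}\;\le\;K\sqrt n\,\chi^L+\frac K{\sqrt n}.$$

As $n\to\infty$, the distance tends to $1$ if $L-\frac\xi2\log n\to-\infty$, and to $0$ if $L-\frac\xi2\log n\to+\infty$. By Proposition 3, this transition comes latest for the Lloyd–Max activation, at depth $\frac12\xi_N\log n+O(1)$. Cutoff phenomena in deep random networks were observed numerically, in a different setting, by Avelin and Karlsson (2022).

## 5 Conclusion and Discussion

With $N$ activation levels, the best depth scale is exactly $-1/\log(1-D_N)$, which is quadratic in $N$. Biases, stochastic rounding and layerwise tuning cannot slow the decay further. Even spacing costs a logarithmic factor, while rounding Tanh or ReLU costs a power of $N$.

These results concern signal propagation at initialization. The link between the depth scale and the success of a training algorithm remains empirical. They also leave out architectures with a full-precision skip connection, in which part of the signal is never quantized. Finally, the constant in Proposition 4 depends on the activation, and we have not treated precisions that grow with the width.

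## Appendix A: Proofs

### A.1 Contraction of the correlations: Proposition 1 and Lemma 1

**Proof of Proposition 1.** Let $g(z)=\sigma_w\phi(\sqrt{q_a}z)/\sqrt{F(q_a)}$ and $b_g=\sigma_b/\sqrt{F(q_a)}$. Define $h$ and $b_h$ likewise from $q_b$. Then

$$b_g^2+\mathbb E\,g(Z)^2=b_h^2+\mathbb E\,h(Z)^2=1,\qquad f(x)=b_gb_h+\mathbb E[g(X)h(X')].$$

Fix $x\in(-1,1)$ and write

$$X=\sqrt{|x|}\,U+\sqrt{1-|x|}\,Z_1,\qquad X'=\operatorname{sign}(x)\sqrt{|x|}\,U+\sqrt{1-|x|}\,Z_2.$$

We claim that

$$(1-|x|)f'(x)=\mathbb E\Big[\mathbb E[Z_1g(X)\mid U]\;\mathbb E[Z_2h(X')\mid U]\Big].\tag{5}$$

For polynomials $g,h$, this is Price's (1958) formula $f'(x)=\mathbb E[g'(X)h'(X')]$ after Gaussian integration by parts in $Z_1$ and $Z_2$. Both sides are continuous bilinear forms on $L^2(p)$. Indeed, $f'(x)=\sum_jj\,g_jh_jx^{j-1}$ in terms of orthonormal Hermite coefficients, and $\mathbb E[Z_1g(X)\mid U]^2\le\mathbb E[g(X)^2\mid U]$. Hence (5) holds for all $g,h\in L^2(p)$.

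Let $V_g=\operatorname{Var}(g(X)\mid U)$ and $V_h=\operatorname{Var}(h(X')\mid U)$. Both are positive. Given $U$, the variable $g(X)$ is a multiple of $\phi(m+sZ_1)$ for some $m$ and $s>0$. Definition 1 then gives

$$\mathbb E[Z_1g(X)\mid U]^2\le(1-D_\phi)V_g,$$

and similarly for $h$. By (5),

$$(1-|x|)|f'(x)|\le(1-D_\phi)\,\mathbb E\sqrt{V_gV_h}\le(1-D_\phi)\,\tfrac12\mathbb E[V_g+V_h].$$

On the other hand, $g(X)$ and $h(X')$ are independent given $U$. For either sign,

$$2(1\pm f(x))=(b_g\pm b_h)^2+\mathbb E\big[(g(X)\pm h(X'))^2\big]\ge\mathbb E[V_g+V_h]>0.$$

Thus $1-|f(x)|\ge\frac12\mathbb E[V_g+V_h]>0$, which proves (3). The last claim follows by integration, since $\lambda'(x)=1/(1-|x|)$. ∎

**Proof of Lemma 1.** Let $F(q)=q$ and $x\in[0,1)$. Put $M=\sqrt{qx}\,U$ and $s^2=q(1-x)$. Conditioning on $U$ in (1) and (2) gives the first identity below. The second follows from (5), because $\mathbb E[Z\phi(m+sZ)]^2=V(m,s)-R(m,s)$:

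$$1-f(x)=\frac{\sigma_w^2}q\,\mathbb E\,V(M,s),\qquad1-f(x)-(1-x)f'(x)=\frac{\sigma_w^2}q\,\mathbb E\,R(M,s).\tag{6}$$

At $x=c^*$, dividing the second identity by the first gives (4). In (ii), the choice of $\sigma_b$ gives $F(q)=q$, and the first identity gives $1-f(\tau^2/q)=s^2/q=1-\tau^2/q$. ∎

The identities (6) use only square integrability, so they also hold for the unquantized ReLU.

### A.2 Rounded activation functions: proof of Proposition 2

Let $e(x)=\lfloor x+\frac12\rfloor-x$ be the rounding error. Let $H_2=Z^2-1$ and $H_3=Z^3-3Z$.

**Lemma 2.** *(a) If $\psi$ is constant on each cell of a partition of $\mathbb R$ into intervals of length at least $\delta$, then $\mathbb E(Z-\psi(Z))^2\ge\frac{\delta^2}{12}\mathbb P(|Z|>2\delta)$.*

*(b) If $\psi$ is constant on each side of an interval of length at most $2t$, then $\mathbb E(Z-\psi(Z))^2\ge p(t+1)/12$.*

*(c) Let $\varepsilon_N\to0^+$, let $\theta_N\in\mathbb R$, and let $g_N$ be $C^1$ functions with $g_N'\to1$ locally uniformly. Put $e_N=e(g_N(Z)/\varepsilon_N+\theta_N)$. For every $h\in L^1(p)$, we have $\mathbb E[e_Nh(Z)]\to0$ and $\mathbb E[e_N^2h(Z)]\to\frac1{12}\mathbb E\,h(Z)$.*

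**Proof.** For a bounded interval $I$ and any $y$, we have $\int_I(z-y)^2p(z)\,dz\ge\frac1{12}|I|^3\inf_Ip$.

For (a), refine the partition so that all lengths lie in $[\delta,2\delta]$. Summing over cells gives at least $\frac{\delta^2}{12}\int p(|z|+2\delta)\,dz$. For (b), note that $\psi$ is constant on $(t,t+1)$ or on $(-t-1,-t)$.

For (c), let $u=e$ or $u=e^2-\frac1{12}$. Each is bounded and periodic with mean zero. A change of variable gives $\int_a^bu(g_N/\varepsilon_N+\theta_N)\,g_N'\,dz=O(\varepsilon_N)$, so the integral without $g_N'$ tends to zero. Step functions are dense in $L^1(\mathbb R)$, which gives the claim. ∎

To check stability we use

$$F'(q)=\frac{\sigma_w^2}{2q}\,\mathbb E\big[(Z^2-1)\phi(\sqrt qZ)^2\big].\tag{7}$$

For all three activations $\phi(\sqrt qz)^2$ is nondecreasing in $q$, so $F'\ge0$. If $\sigma_b=0$ and $\psi$ is a nonzero multiple of $\phi(\sqrt q\,\cdot)$, then $F'(q)<1$ is equivalent to $\mathbb E[(Z^2-3)\psi(Z)^2]<0$. Writing $\psi(Z)=Z+\zeta$, this condition becomes

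$$2\,\mathbb E[H_3\zeta]+\mathbb E[(Z^2-3)\zeta^2]<0.\tag{8}$$

Since $\xi\sim1/(1-\chi)$ as $\chi\to1$, it suffices to find the infimum of $1-\chi$ to leading order. Recall from (4) that $1-\chi\ge D_\phi$. We write $\Delta=2/(N-1)$.

**Proof of (i).** Fix $\eta\in(0,1)$. The function $z\mapsto\phi(m+sz)$ has cells of length at least $\delta=\Delta/s$, and its jumps lie in an interval of length at most $N\delta$. Let $\delta_0=4(1-\eta)\sqrt{\log N}/N$.

- If $\delta\le\delta_0$, Lemma 2(b) gives $D_\phi(m,s)\ge N^{-2(1-\eta)^2-o(1)}$, which is much larger than $N^{-2}\log N$.
- If $\delta>\delta_0$, Lemma 2(a) applied with $\delta_0$ gives $D_\phi(m,s)\ge(1-o(1))\delta_0^2/12$.

Both bounds are uniform in $m$ and $s$. As $\eta$ is arbitrary, $D_\phi\ge(1-o(1))\frac{4\log N}{3N^2}$.

For the converse, take $\delta=4(1+\eta)\sqrt{\log N}/N$, $s=\Delta/\delta$ and $\psi(z)=\phi(sz)/s$. For some $\theta$,

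$$\zeta=\psi(Z)-Z=\delta\,e(Z/\delta+\theta)+\zeta_1,\qquad|\zeta_1|\le2|Z|\,\mathbf 1_{\{|Z|>N\delta/2\}}.$$

Every fixed moment of $|Z|$ on the last event is $N^{-2(1+\eta)^2+o(1)}=o(\delta^2)$. Lemma 2(c) therefore gives $\mathbb E\zeta^2\sim\delta^2/12$. Since $\phi$ is odd almost everywhere, Lemma 1(ii) provides an initialization with

$$1-\chi=D_\phi(0,s)\le\mathbb E\zeta^2\sim(1+\eta)^2\,\frac{4\log N}{3N^2}.$$

The function $e$ has bounded periodic primitives of all orders, so two integrations by parts give $\mathbb E[H_3\,\delta e(Z/\delta+\theta)]=O(\delta^3)$. The left side of (8) is thus $-\delta^2/6+o(\delta^2)$, and the initialization is stable for large $N$. Letting $\eta\to0$ slowly completes the proof. ∎

**Proof of (ii).** Put $t=\tanh m$, $\gamma=1-t^2$ and $\varepsilon=\Delta/(\gamma s)$. We first consider any sequence $(m,s)$ with $s\to0$ and $\varepsilon\to0$.

Let $g(z)=(\tanh(m+sz)-t)/(\gamma s)$. We have $e^{-2s|z|}\le g'(z)\le e^{2s|z|}$, and $|\tanh^{(4)}|$ is at most a constant times $\tanh'$. Hence, uniformly in $m$ and for a suitable $\theta_N$,

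$$G:=\frac{\phi(m+sZ)-t}{\gamma s}=Z-tsZ^2+\big(t^2-\tfrac13\big)s^2Z^3+\varepsilon e_N+O\big(s^3Z^4e^{2|Z|}\big),\tag{9}$$

with $e_N$ as in Lemma 2(c). In particular $\operatorname{Var}G\to1$.

Now project $G$ orthogonally to $1$ and $Z$. The polynomial terms become $-tsH_2+(t^2-\frac13)s^2H_3$. For $s^2\le\frac12$, their squared norm is

$$2t^2s^2+6\big(t^2-\tfrac13\big)^2s^4\ge\tfrac23s^4,$$

with equality at $t=0$. The remainder in (9) is negligible in comparison. By Lemma 2(c), $e_N$ is asymptotically orthogonal to $1,Z,H_2,H_3$, and $\mathbb Ee_N^2\to\frac1{12}$. Since $\varepsilon\ge\Delta/s$, we obtain

$$D_\phi(m,s)\ge(1+o(1))\Big(\frac23s^4+\frac{\Delta^2}{12s^2}\Big)\ge(1+o(1))\,2\Big(\frac\Delta4\Big)^{4/3}.\tag{10}$$

Both inequalities are asymptotic equalities for $m=0$ and $s^3=\Delta/4$. For this choice, Lemma 1(ii) gives an initialization with $\xi\sim\frac12(2N)^{4/3}=2^{1/3}N^{4/3}$. Here $\varepsilon=4s^2$, and (9) shows that the left side of (8) is $-4s^2+o(s^2)$. The initialization is therefore stable.

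It remains to show that $D_\phi(m,s)\to0$ forces $s\to0$ and $\varepsilon\to0$, so that (10) also bounds $D_\phi$ from below. Suppose that $\alpha+\beta\phi(m+sz)\to z$ in $L^2(p)$. These functions are monotone, so the convergence is locally uniform. Their jumps have size $|\beta|\Delta$, which must then tend to zero. It follows that $\alpha+\beta\tanh(m+sz)\to z$ locally uniformly. The values $y_j$ of the latter function at $z=j$ satisfy

$$\frac{(y_1-y_0)(y_3-y_2)}{(y_2-y_0)(y_3-y_1)}=\frac{\sinh^2s}{\sinh^22s}=\frac1{4\cosh^2s}.$$

The left side tends to $\frac14$, so $s\to0$. Then $y_1-y_0=\beta\gamma s\,g(1)$ gives $\beta\gamma s\to1$, and $\varepsilon=\beta\Delta/(\beta\gamma s)\to0$. ∎

**Proof of (iii).** Let $N'=N-1$, and let $\rho(\tau,s)$ denote the right side of (4). As functions of $\phi$, both $\sqrt V$ and $\sqrt R$ are seminorms dominated by the $L^2$ norm, and $\sqrt R$ vanishes on affine functions. Our $\phi$ is within $\frac12$ of the $1$-Lipschitz function $x_+-(x-N')_+$. In particular, $V\le(s+\frac12)^2$.

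*Step 1: the contribution of a kink.* For the unquantized function $x_+$ we have $R(m,s)=s^2r(m/s)$. The function $r$ is continuous and positive, and it is integrable because $r(m)\le\mathbb E(Z-|m|)_+^2$.

At $(\sigma_b^2,\sigma_w^2,q)=(0,2,1)$, the ReLU correlation function satisfies

$$f'(x)=1-\frac{\arccos x}\pi,\qquad f(x)=x+\frac{2\sqrt2}{3\pi}(1-x)^{3/2}+O\big((1-x)^{5/2}\big)$$

(Cho and Saul, 2009; Hayou et al., 2018, proof of Proposition 3). With $x=1-s^2$ and $s\to0$, the second identity in (6) reads $\frac{\sqrt2}{3\pi}s^3\sim2s^3p(0)\int r$. Hence $\int r=1/(3\sqrt\pi)$.

*Step 2: the critical regime.* Suppose that

$$s\asymp N^{1/3}\quad\text{and}\quad T:=N'/\tau=O(1).\tag{11}$$

Let $p_\tau$ be the density of $M$ and let $w=s\log N$. Put $P=\mathbb P(0<M<N')=\mathbb P(0<Z<T)$, so that $P\asymp Np_\tau(0)$. Gaussian tails beyond $\log N$ are smaller than any power of $1/N$. We split the range of $m$ into three parts.

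- On $[w,N'-w]$, the variable $\phi(m+sZ)$ equals $m+sZ+e(m+sZ)$ up to $o(1)$ in $L^2$. Lemma 2(c) gives $R=\frac1{12}+o(1)$ and $V\sim s^2$, uniformly in $m$.
- On $[-w,w]$, we have $\sqrt R=s\sqrt{r(m/s)}+O(1)$. Since $w=o(s^3)$, the integral of $R$ over this window is asymptotic to $s^3\int r$. The same holds for the window around $N'$. On each window $p_\tau$ is constant up to a factor $1+o(1)$, and each has probability $o(P)$.
- Outside $[-w,N'+w]$, we have $\int R\le\int V\le2N^2s\,\mathbb E(Z-\log N)_+=o(1)$.

It follows that $\mathbb EV\sim s^2P$ and $\mathbb ER\sim\frac P{12}+\frac{s^3}{3\sqrt\pi}\big(p_\tau(0)+p_\tau(N')\big)$. Therefore

$$\rho(\tau,s)\sim\frac1{12s^2}+\frac{J(T)\,s}{3\sqrt\pi\,N}\;\ge\;\frac14\Big(\frac{2J_*}{\sqrt\pi\,N}\Big)^{2/3},\tag{12}$$

with equality when $J(T)=J_*$ and $s^3=\sqrt\pi N/(2J_*)$. The minimum $J_*$ is attained, because $J(0^+)=2$, $J(\infty)=\infty$, and $J(1)<2$ by strict concavity of $p$ on $[0,1]$.

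*Step 3: the minimizer is a stable initialization.* Apply Lemma 1(ii) with these values of $T$ and $s$. Then $\sigma_w^2\to1/P$, and $\phi(\sqrt qz)/\sqrt q\to\min(z_+,T)$ uniformly. By Mills' inequality,

$$\mathbb E\min(Z_+,T)^2=P-T\big(p(T)-T\,\mathbb P(Z>T)\big)<P.$$

Hence $\sigma_b^2>0$ for large $N$. By (7) and integration by parts,

$$F'(q)\to\frac{\mathbb E[Z^2;\,0<Z<T]}P=1-\frac{Tp(T)}P<1.$$

*Step 4: no other regime competes.* Consider any sequence with $\rho(\tau,s)=O(N^{-2/3})$. We show that it satisfies (11), so that (12) applies to it.

Lemma 2(a) gives $\rho\gtrsim\min(1,s^{-2})$, so $s\gtrsim N^{1/3}$. Lemma 2(b) gives $\rho\ge\frac1{12}p(1+N/(2s))$, so $s=o(N)$. For $|m|\le s$ we then have

$$\sqrt{R(m,s)}\ge s\sqrt{r(m/s)}-\tfrac12-\|(m+sZ-N')_+\|_{L^2}\gtrsim s.$$

Thus $\mathbb ER\gtrsim s^2\min(1,s/\tau)$, where $s/0=\infty$.

For $u\ge0$, the increment $\phi(x+u)-\phi(x)$ lies in $[0,u+1]$ and has integral $N'u$ over $x$. Since $V=\frac12\mathbb E(\phi(m+sZ_1)-\phi(m+sZ_2))^2$, this gives $\int V\,dm\lesssim Ns^2$. Together with $V\lesssim s^2$, we get $\mathbb EV\lesssim s^2\min(1,N/\tau)$. Hence

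$$\rho\gtrsim\min\Big(1,\frac s{\min(\tau,N)}\Big).$$

It follows that $s\lesssim N^{-2/3}\min(\tau,N)$. Combined with $s\gtrsim N^{1/3}$, this is (11). ∎

### A.3 The best activation function: proof of Proposition 3

**(i)** By (4), $1-\chi$ is a weighted average of the values $D_\phi(M,s)\ge D_N$. Hence $\xi\le\xi_N$, and the asymptotics of $\xi_N$ follow from those of $D_N$.

Write $Q=Q_N(Z)$. The identity $\mathbb E[Z\mid Q]=Q$ gives $\mathbb EQ=0$ and $\mathbb E[ZQ]=\mathbb EQ^2=1-D_N$. If $\sigma_b=0$ and $\phi(\sqrt q\,\cdot)$ is a multiple of $Q_N$, then $f(0)=0$. So $c^*=0$, and (5) gives $\chi=\mathbb E[ZQ]^2/\mathbb EQ^2=1-D_N$.

Conversely, suppose that $\chi=1-D_N$. Since $V>0$, (4) forces $D_\phi(M,s)=D_N$ almost surely. Whenever $D_\phi(m,s)=D_N$, uniqueness of the optimal quantizer gives $\alpha+\beta\phi(m+s\,\cdot)=Q_N$ almost everywhere, with $\beta\ne0$. The position of the first jump of $\phi$ then determines $m$. So $M$ is almost surely constant, which means that $c^*=0$ and $s^2=q$. Now

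$$0=qf(0)=\sigma_b^2+\sigma_w^2\big(\mathbb E\,\phi(\sqrt qZ)\big)^2.$$

Hence $\sigma_b=0$ and $\mathbb E\,\phi(\sqrt qZ)=0$. Since $\mathbb EQ=0$, we get $\alpha=0$.

For stability, let $Q_N$ jump by $\delta_j$ at $t_j$. Its values on the two sides are $t_j\pm\delta_j/2$. Put $A=\sum_jt_j^2\delta_jp(t_j)\ge0$. Integration by parts gives

$$\mathbb E[(Z^2-1)Q^2]=2A,\qquad\mathbb EQ^4=\mathbb E[ZQ^3]=\sum_j\big(3t_j^2\delta_j+\delta_j^3/4\big)p(t_j)>3A.$$

By the conditional Jensen inequality, $\mathbb E[Z^2Q^2]\ge\mathbb EQ^4$. Thus $\mathbb EQ^2+2A>3A$, and (7) gives $F'(1)=A/\mathbb EQ^2\in[0,1)$.

**(ii)** The variances do not depend on the correlation, so $\Psi=f_L\circ\dots\circ f_1$ with each $f_l$ of the form (2). Since $\lambda'\ge1$, Proposition 1 gives

$$|\Psi(c)-\Psi(0)|\le|\lambda(\Psi(c))-\lambda(\Psi(0))|\le\lambda(c)\prod_{l=1}^L(1-D_{N_l}).$$

For the lower bound, take unit variances in layer $1$ and the activations $Q_{N_l}$, each followed by $\sigma_b=0$ and $\sigma_w^2=1/(1-D_{N_l})$. All variances then equal one. Moreover $f_l(0)=0$, and convexity gives $f_l(x)\ge(1-D_{N_l})x$ on $[0,1)$. ∎

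### A.4 Finite width: proof of Proposition 4

Below, $K$ may change from line to line but does not depend on $n$ or on the layer. Let $\kappa=1-D_N$. Tildes refer to the network started from $\tilde C$.

*Reductions.* By enlarging $K$, we may assume that $n$ is large. We may also assume that $L\le L_n:=\lceil\xi\log n\rceil$. Indeed $\chi^{L_n}\le1/n$, so the lower bound is vacuous beyond $L_n$. The upper bound extends beyond $L_n$ because the layers form a Markov chain, along which total variation cannot increase.

Let $c^1=C$, and obtain $c^{l+1}$ by applying $f$ to each entry of $c^l$. By the Schur product theorem, these matrices are positive definite. Their off-diagonal entries are within $K\kappa^l$ of $c^*$, so their limit is positive definite as well. Hence all correlation matrices sufficiently close to some $c^l$ or $\tilde c^l$ lie in one compact set of positive definite matrices. The off-diagonal entries of such matrices lie in a compact interval $\mathcal I\subset(-1,1)$.

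*One layer.* For inputs $a\ne b$, let

$$S^l_{ab}=\frac1n\sum_{i=1}^n\Big(\phi(y_i^l(a))^2,\ \phi(y_i^l(b))^2,\ \phi(y_i^l(a))\phi(y_i^l(b))\Big)=\mu(C^l_{ab})+\eta^l_{ab},$$

where $\mu(C^l_{ab})$ is the mean given the previous layers. Then $\lambda(C^{l+1}_{ab})=\Lambda(S^l_{ab})$ wherever the right side is defined, with

$$\Lambda(u_1,u_2,u_3)=\lambda\Big(\frac{\sigma_b^2+\sigma_w^2\,v\,u_3/\sqrt{u_1u_2}}q\Big),\qquad\Lambda\circ\mu=\lambda\circ f.$$

The map $\mu$ is Lipschitz on $\mathcal I$, and $\mu(\mathcal I)$ is a segment because its first two coordinates equal $v$. On a convex neighbourhood of this segment, $\Lambda$ has a bounded Lipschitz gradient.

Couple the two networks as follows. Given the past, the $n$ pairs of rows in the next layer are independent, and each pair is maximally coupled. Let $\mathcal G_l$ be the event that all $\eta^j_{ab}$ and $\tilde\eta^j_{ab}$ with $j<l$ have norm at most $n^{-1/4}$. Since $\phi$ is bounded, Hoeffding's inequality gives

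$$\mathbb P(\mathcal G_{L_n+1}^c)\le KL_ne^{-\sqrt n/K}\le K/\sqrt n.$$

If $C^l_{ab}\in\mathcal I$ and $|\eta^l_{ab}|\le n^{-1/4}$, Proposition 1 gives

$$|\lambda(C^{l+1}_{ab})-\lambda(c^{l+1}_{ab})|\le\kappa\,|\lambda(C^l_{ab})-\lambda(c^l_{ab})|+K|\eta^l_{ab}|.\tag{13}$$

By induction, on $\mathcal G_l$ we have $|\lambda(C^l_{ab})-\lambda(c^l_{ab})|\le Kn^{-1/4}$. For large $n$ this keeps $C^l$ in the compact set above. The same holds for $\tilde C^l$.

*Lower bound.* Since $\mathbb E|\eta^l_{ab}|\le K/\sqrt n$, iterating (13) gives

$$\mathbb E\big[|C^{L+1}_{ab}-c^{L+1}_{ab}|;\,\mathcal G_{L+1}\big]\le K/\sqrt n,$$

and likewise with tildes. Choose $a,b$ with $C_{ab}\ne\tilde C_{ab}$. The successive ratios of the differences $c^l_{ab}-\tilde c^l_{ab}$ are positive, since $f$ is strictly increasing on $[0,1)$. They also equal $\chi(1+O(\kappa^l))$. Hence $|c^{L+1}_{ab}-\tilde c^{L+1}_{ab}|\ge\chi^L/K$.

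The statistic $C^{L+1}_{ab}$ is a function of layer $L$. By Markov's inequality, comparing it with the midpoint of $c^{L+1}_{ab}$ and $\tilde c^{L+1}_{ab}$ distinguishes the two laws with total error at most $K/(\sqrt n\chi^L)$.

*Upper bound.* Let $d_l=\sum_{a<b}|\lambda(C^l_{ab})-\lambda(\tilde C^l_{ab})|$. On $\mathcal G_l$, the Kullback–Leibler divergence between the conditional laws of one row of layer $l$ is at most $Kd_l^2$. By Pinsker's inequality, coupled rows differ with probability at most $Kd_l$. So, given the past,

$$\mathbb E|\eta^l_{ab}-\tilde\eta^l_{ab}|^2\le Kd_l/n.$$

Dropping indices, the Lipschitz gradient of $\Lambda$ gives, on $\mathcal G_{l+1}$,

$$|\Lambda(\mu+\eta)-\Lambda(\tilde\mu+\tilde\eta)|\le|\Lambda(\mu)-\Lambda(\tilde\mu)|+K|\eta||\mu-\tilde\mu|+K|\eta-\tilde\eta|.$$

The map $\lambda\circ f\circ\lambda^{-1}$ has a locally Lipschitz derivative, equal to $\chi$ at $\lambda(c^*)$. Both $\lambda(C^l_{ab})$ and $\lambda(\tilde C^l_{ab})$ lie within $K(\kappa^l+n^{-1/4})$ of that point. Therefore $E_l=\mathbb E[d_l;\mathcal G_l]$ satisfies

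$$E_{l+1}\le\chi_lE_l+K\sqrt{E_l/n},\qquad\chi_l=\chi\big(1+K\kappa^l+Kn^{-1/4}\big).$$

Since $\chi_l\ge\chi>0$, this implies $\sqrt{E_{l+1}}\le\sqrt{\chi_lE_l}+K/\sqrt n$. For $j\le L\le L_n$ we have $\prod_{l=j}^{L-1}\chi_l\le K\chi^{L-j}$. Summing a geometric series gives $\sqrt{E_L}\le K\chi^{L/2}+K/\sqrt n$, so $E_L\le K(\chi^L+1/n)$.

Finally, apply Pinsker's inequality to all $n$ rows of layer $L$. On $\mathcal G_L$, their two conditional laws are within $K\sqrt n\,d_L$ in total variation. Averaging over the past,

$$\big\|\mathbb P_C^L-\mathbb P_{\tilde C}^L\big\|_{\rm TV}\le K\sqrt n\,E_L+\mathbb P(\mathcal G_L^c)\le K\sqrt n\,\chi^L+\frac K{\sqrt n}.\qquad∎$$
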